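\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W_2}
\newcommand{\X}{\mathcal X}
\newcommand{\mm}{\mathsf m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mudata}{\mu_{\rm data}}
\newcommand{\musample}{\mu_{\rm sample}}

\title{Infinite-Dimensional Diffusion Models with\\ Polylogarithmic Cost and Optimal Error Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models on a Hilbert space satisfy a dimension-independent Wasserstein bound. In that bound, the discretization error decays polynomially in the number $N$ of network evaluations and is multiplied by a factor exponential in the Lipschitz constant $L$ and the horizon $T$. We construct a sampler for the same model whose numerical error decays like $\exp(-cN^{1/7})$. Relative numerical accuracy $\epsilon$ costs $O(((1+L)T+\log(1/\epsilon))^7)$ evaluations, in finite or infinite dimensions. No higher derivatives are assumed. If the network is also Lipschitz in the Cameron--Martin norm, the data need only have a finite second moment. The training error enters linearly, in the norm of the ambient Hilbert space. Its amplification has an exponent linear in $L$, and we prove that no sampler attains a smaller coefficient in this exponent. The result extends to Banach norms, including the supremum norm for Brownian-bridge noise.
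\end{abstract}

\section{Introduction}

When a diffusion model \cite{song} generates functions, its guarantees should survive refinement of the spatial discretization. Pidstrigach, Marzouk, Reich and Wang \cite{pmrw} formulated the model on a Hilbert space $H$, with noise law $\gamma=\mathcal N(0,C)$. Their main theorem \cite[Section 5]{pmrw} concerns an exponential integrator with step $\Delta t$ and a score that is $L$-Lipschitz on $H$. It reads
\begin{equation}\label{eq:old}
\W(\mudata,\musample)\le\Big(e^{-T/2}\W(\mudata,\gamma)+\varepsilon_{\rm Num}^{1/2}+a\,\varepsilon_{\rm Loss}^{1/2}\Big)\exp(L^2T/4).
\end{equation}
Here $\varepsilon_{\rm Num}$ is $O(\Delta t)$ times the supremum over time of the second moment of the score, $\varepsilon_{\rm Loss}$ is the score-matching loss, and $a$ compares the norm of $H$ with the loss norm. The proof uses a Lipschitz bound on the network as well. The constant in the exponent needs a correction; see Remark \ref{rem:init}.

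Even with a perfect network, \eqref{eq:old} asks for a number of steps that is exponential in $L^2T$ and polynomial in the inverse accuracy. We reduce these dependences to polynomial and polylogarithmic, respectively. We also determine the best possible coefficient in the exponent that multiplies the training error.

\subsection{Challenges in Improving the Distance Bound}

\subsubsection{Singular marginals}
In infinite dimensions, the noised data law can be singular with respect to $\gamma$ at every time. An error that is small in $H$ can have infinite Cameron--Martin norm. Rejection sampling and Girsanov's theorem are then unavailable.

\subsubsection{Regularity}
High-order integrators need smooth trajectories. Paths of the reverse SDE are rough, and the network is only Lipschitz. Even for a smooth drift, the chain rule produces powers of the Cameron--Martin norm of the velocity, which is infinite.

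\subsubsection{Growth of errors}
The reverse SDE contains twice as much of the score as the probability flow ODE. Its Gr\"onwall exponent therefore has twice the coefficient in $L$. We need a stochastic sampler with the stability of the ODE.

\subsection{Contributions}

We simulate each reverse transition by solving a \emph{periodic integral equation driven by a Gaussian trigonometric polynomial}. Lemma \ref{lem:sample} shows that its solution has the correct law, up to the training error and an exponentially small term.

The same equation shows that a score which is close to a Lipschitz field at one noise level is close to an analytic field at the next (Lemma \ref{lem:surrogate}). For such a field, every coordinate of the drift along the solution is nearly a polynomial in the Gaussian input. A time shift rotates that input, so the drift is nearly a trigonometric polynomial in time. This gives a dimension-independent quadrature bound (Lemma \ref{lem:quad}). Reusing the noise recovered in one transition in the next then halves the coefficient of $L$ in the Gr\"onwall exponent.

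These steps give the main result, Theorem \ref{thm:main}. It covers the Lipschitz hypotheses behind \eqref{eq:old}, and also data whose score is not Lipschitz. Theorem \ref{thm:banach} extends it to Banach norms. Theorem \ref{thm:lower} shows that the amplification exponent is optimal among all samplers.

\subsection{Related Work}

In function space, \cite{hagemann} builds on \eqref{eq:old}. Wasserstein bounds in terms of $\operatorname{tr}C$ are obtained in \cite{wangwang} for targets with Gaussian tails, and entropic bounds relative to a Gaussian measure in \cite{greco}. First-order Wasserstein rates under Lipschitz-type conditions are proved in \cite{beyler,koike,steph,hiro}, and a second-order rate under further hypotheses in \cite{ddim}. All these rates are polynomial in $N$.

Polylogarithmic dependence on the accuracy is known when a measure of dimension is finite. The sampler of \cite{gatmiry} takes $\widetilde O((R/\sigma)^2)$ steps for data in a Euclidean ball of radius $R$, smoothed at level $\sigma$. That of \cite{ccdr} has cost linear in an intrinsic dimension or in a Frobenius-norm Lipschitz constant; under an operator-norm bound $L$ it achieves $\widetilde O(\sqrt{dL})$. Without a useful Lipschitz bound, the optimal cost for sufficiently accurate scores is $\widetilde\Theta(\sqrt d)$ \cite{xun,wangzhang}; see also \cite{settling}. For well-conditioned log-concave targets, $O_\delta(d^\delta)$ exact gradient queries suffice at fixed accuracy, for every $\delta>0$ \cite{openai}. These results give guarantees in total variation or relative entropy, which we do not. However, each of their dimension parameters can be infinite in the setting of \eqref{eq:old}.

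Several ingredients of our sampler have earlier sources. The splitting into nearly Gaussian reverse transitions is that of \cite{rtk}, and is related to the proximal sampler \cite{lst}. The integral equation is a periodic form of the generalized Langevin equation of a harmonic heat bath \cite{fkm,zwanzig}, which has been used for sampling \cite{ceriotti}. Picard collocation for sampling appears in \cite{lsv}, and partial refreshment of an auxiliary Gaussian in \cite{horowitz}. The halved exponent is the one that Gr\"onwall's lemma gives for the probability flow ODE \cite{song,beyler}.

\subsection{A Primer on Gaussian Analysis}

Let $H$ be a separable Hilbert space with norm $\|\cdot\|$. Let $C$ be an injective trace-class covariance operator with eigenvalues $\lambda_i$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the Cameron--Martin space $U=C^{1/2}H$. Let $e_i$ be the eigenvectors, normalized in $U$. For $x=\sum_i x_ie_i$,
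\[
|x|^2=\sum_i x_i^2,\qquad \|x\|^2=\sum_i\lambda_ix_i^2 .
\]
Under $\gamma$ the coordinates $x_i$ are independent standard Gaussians. The projection onto the first $D$ coordinates is $P_D$. We put $\tau=(\operatorname{tr}C)^{1/2}$, and $\|V\|_2=(\E\|V\|^2)^{1/2}$ for a random vector $V$. The distance $\W$ is taken with respect to $\|\cdot\|$.

We use two standard facts about Hermite expansions \cite[Chapter 1]{nualart}. Let $Z$ be a standard Gaussian vector in a Euclidean space. If $\psi$ is smooth with bounded derivatives, and $\psi_i$ is its Hermite component of degree $i$, then
\begin{equation}\label{eq:hermite}
\E\|\nabla^j\psi(Z)\|_{\rm HS}^2=\sum_i i(i-1)\cdots(i-j+1)\,\E\psi_i(Z)^2 .
\end{equation}
If $\psi$ is bounded and measurable and $\alpha>0$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\nabla_y^j\,\E\psi(y+\alpha Z)\|_{\rm HS}^2\le j!\,\alpha^{-2j}\,\E\psi(y+\alpha Z)^2 .
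\end{equation}
For a smooth map $F$ between Euclidean spaces and $j\ge1$, define
\[
[F]_j=\sup_x\sup_{|e|=1}\|\nabla^j\langle F,e\rangle(x)\|_{\rm HS}.
\]
Thus $[F]_1$ is the Lipschitz constant of $F$.

\section{The Forward SDE and Its Reverse Transitions}\label{sec:setting}

\subsection{Forward SDE and Score}

Let $X_0\sim\mudata$ have a finite second moment, and put $\mm=\|X_0\|_2+\tau$. The forward process solves $\mathrm dX_t=-\frac12X_t\dd t+\sqrt C\dd W_t$, and its law at time $t$ is $\PP_t$. The score, as defined in \cite{pmrw}, and the relative score are
\[
s(t,x)=-\frac{x-e^{-t/2}\E[X_0\mid X_t=x]}{1-e^{-t}},\qquad r(t,x)=s(t,x)+x .
\]
Jensen's inequality and the synchronous coupling give
\begin{equation}\label{eq:basic}
\|s(t,X_t)\|_2\le\frac{\tau}{\sqrt{1-e^{-t}}},\qquad
\W(\PP_t,\mudata)\le\sqrt t\,\mm,\qquad
\W(\PP_t,\gamma)\le e^{-t/2}\W(\mudata,\gamma).
\end{equation}

\subsection{Reverse Transitions}

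For a step $h>0$, write $\rho=e^{-h/2}$ and $\sigma^2=1-e^{-h}$. The vector $(X_{t+h}-\rho X_t)/\sigma$ has law $\gamma$ and is independent of $X_t$.

In finite dimensions we use the coordinates $x_i$. Then $r(t,\cdot)=\nabla f_t$ with $f_t=\log(\mathrm d\PP_t/\mathrm d\gamma)$. Given $X_{t+h}=y$, the vector $X_t$ has density proportional to
\begin{equation}\label{eq:transition}
\exp\big(f_t(x)-|x-\rho y|^2/(2\sigma^2)\big).
\end{equation}
Differentiating $e^{f_{t+h}(y)}=\E e^{f_t(\rho y+\sigma Z)}$ gives
\begin{equation}\label{eq:mart}
r(t+h,X_{t+h})=\rho\,\E[r(t,X_t)\mid X_{t+h}].
\end{equation}

\subsection{Network and Training Loss}

Let $\tilde s$ be the network and put $\tilde r(t,x)=\tilde s(t,x)+x$. Its error at time $t$ is
\[
\varepsilon(t)=\|\tilde s(t,X_t)-s(t,X_t)\|_2 .
\]
Every loss norm allowed in \eqref{eq:old} controls this quantity.

\begin{assumption}\label{ass}
The function $\ell:[0,\infty)\to[0,\infty)$ is nonincreasing, and $e^t\ell(t)$ is nondecreasing. For each $t>0$, the map $\tilde r(t,\cdot)$ is $\ell(t)$-Lipschitz on $H$, and at least one of the following holds:
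\begin{enumerate}
\item[(a)] $r(t,\cdot)$ has a version that is $\ell(t)$-Lipschitz on $H$;
\item[(b)] $|\tilde r(t,x+u)-\tilde r(t,x)|\le\ell(t)|u|$ for all $x\in H$ and $u\in U$.
\end{enumerate}
\end{assumption}

The setting of \eqref{eq:old} is case (a) with $\ell\equiv L+1$. Case (b) places no condition on the data, and the network need not be a gradient. For white noise on $\R^D$ with the Euclidean norm, (b) adds nothing to the Lipschitz bound on the network. By the next lemma, in either case some field with error at most $\varepsilon(t)$ is Lipschitz in both norms.

\begin{lemma}\label{lem:sym}
In case (a), $|r(t,x+u)-r(t,x)|\le\ell(t)|u|$ for all $x\in H$ and $u\in U$.
\end{lemma}

The lemmas of this section and the next are proved in Appendix \ref{app:lemmas}.

\section{A Periodic Equation for the Reverse Transition}\label{sec:periodic}

In this section $H$ has finite dimension $D$. No constant depends on $D$.

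\subsection{The Solution Samples the Reverse Transition}

Fix an integer $q\ge3$ and put $m=q^2$. On the circle $\R/2\pi\mathbb Z$, let
\[
R(u)=\cos^{2m}(u/2)=p_0+2\sum_{j=1}^mp_j\cos ju,\qquad p_j=4^{-m}\binom{2m}{m+j}.
\]
The usual bound on the central binomial coefficient gives $p_0\ge1/(2q)$. With independent $Z_0,\dots,Z_{2m}\sim\gamma$, define
\begin{equation}\label{eq:G}
G(u)=\sqrt{p_0}\,Z_0+\sum_{j=1}^m\sqrt{2p_j}\,(Z_{2j-1}\cos ju+Z_{2j}\sin ju).
\end{equation}
This Gaussian process is stationary, with marginal law $\gamma$ and correlation function $R$. The function $K=-R'\mathbf 1_{[0,\pi]}$ is a probability density on the circle.

Let $b:H\to H$ satisfy $\sigma^2\operatorname{Lip}(b)\le1/4$. By the contraction principle, the equation
\begin{equation}\label{eq:periodic}
\X(u)=\rho Y+\sigma G(u)+\sigma^2\int_0^\pi K(v)\,b(\X(u-v))\dd v
\end{equation}
has a unique continuous periodic solution. Shifting $G$ shifts $\X$. Hence, if $Y$ is independent of $G$, the law of $(Y,\X(u))$ does not depend on $u$.

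\begin{lemma}\label{lem:sample}
Let $0<h\le t$, and let $Y\sim\PP_{t+h}$ be independent of $G$. Suppose that $\sigma^2\operatorname{Lip}(b)\le1/4$ and $\|b(X_t)-r(t,X_t)\|_2\le\varepsilon$. On an extension of the probability space there is a random vector $X$ such that $(X,Y)$ has the law of $(X_t,X_{t+h})$ and
\[
\|\X(0)-X\|_2\le2\sigma^2\varepsilon+16\sigma\tau e^{-q}.
\]
\end{lemma}

\subsection{Regularity in Space and Time}

The constant mode of $G$ acts in \eqref{eq:periodic} as a Gaussian perturbation of $Y$. This gives spatial regularity.

\begin{lemma}\label{lem:surrogate}
In the setting of Lemma \ref{lem:sample}, let $b$ be $\ell$-Lipschitz in both $\|\cdot\|$ and $|\cdot|$, with $\sigma^2\ell\le1/4$. There is a smooth field $\bar r$, which is $2\ell$-Lipschitz in $\|\cdot\|$, such that
\[
[\bar r]_j\le2\ell\sqrt{(j-1)!}\,\big(\sqrt{2q}/\sigma\big)^{j-1}\quad(j\ge1),\qquad
\|\bar r(Y)-r(t+h,Y)\|_2\le2\varepsilon+4\tau e^{-q}/\sigma .
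\]
\end{lemma}

The field $\bar r$ is used only in the analysis. To discretize \eqref{eq:periodic}, put
\begin{equation}\label{eq:weights}
\nu=500q^5,\qquad Q=3\nu,\qquad u_i=\frac{2\pi i}Q,\qquad \omega_i=\frac{2\pi}Q(V_\nu K)(u_i),\qquad i\in\mathbb Z/Q\mathbb Z .
\end{equation}
Here $V_\nu$ is the de la Vall\'ee Poussin operator, which multiplies the $j$th Fourier coefficient by $\min\{1,(2-|j|/\nu)_+\}$.

\begin{lemma}\label{lem:quad}
The weights satisfy $\sum_i\omega_i=1$ and $\sum_i|\omega_i|\le1+q^{-3}$. Let $\beta:\R^D\to\R^D$ be smooth, with $[\beta]_j\le\frac14(j-1)!\,(2\sqrt q)^{j-1}$ for all $j\ge1$. Let $\xi$ be the periodic solution of $\xi=G+K*\beta(\xi)$, and put
\[
\zeta(u)=\int_0^\pi K(v)\beta(\xi(u-v))\dd v-\sum_i\omega_i\beta(\xi(u-u_i)).
\]
Then $\E\langle\zeta(u),e\rangle^2\le9e^{-2q}$ whenever $|e|=1$. In particular, $\|\zeta(u)\|_2\le3\tau e^{-q}$.
\end{lemma}

\section{Algorithm and Discretization}\label{sec:alg}

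The space $H$ may again be infinite-dimensional. Fix $\eta\in(0,1/10]$ and put $\theta=\eta^2/10$. Starting from $t_0>0$, define the noise levels $t_0<\dots<t_M=T$ by
\begin{equation}\label{eq:grid}
t_{k+1}=t_k+h_k,\qquad h_k=\theta\min\Big\{t_k,\frac1{1+\ell(t_k)}\Big\}.
\end{equation}
Write $\rho_k=e^{-h_k/2}$, $\sigma_k^2=1-e^{-h_k}$, $\ell_k=\ell(t_k)$ and $\varepsilon_k=\varepsilon(t_k)$.

\paragraph{Algorithm 1 (Sampling).}
Draw independent $Y,V\sim\gamma$. For $k=M-1,\dots,1$, do the following.
\begin{enumerate}
\item Draw a fresh copy $G'$ of \eqref{eq:G}. For all $i\in\mathbb Z/Q\mathbb Z$, set
\[
x_i^0=\rho_kY+\sigma_k\big(G'(u_i)+R(u_i)(V-G'(0))\big).
\]
\item For $j=0,\dots,q-1$ and all $i$, set
\[
x_i^{j+1}=x_i^0+\sigma_k^2\sum_{i'}\omega_{i'}\,\tilde r(t_k,x^j_{i-i'}).
\]
\item With a fresh $Z\sim\gamma$, update first $V$ and then $Y$:
\[
V\leftarrow(1-\eta)\frac{Y-\rho_kx_0^q}{\sigma_k}+\sqrt{1-(1-\eta)^2}\,Z,\qquad Y\leftarrow x_0^q .
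\]
\end{enumerate}
Return $Y$. We denote its law by $\musample$.

\medskip
Each transition uses $qQ=1500q^6$ network evaluations, in $q$ parallel rounds. Step 3 recovers the noise that the forward process would have added and passes most of it to the next transition.

\section{Bounding the Distance to the Target}\label{sec:main}

Define
\[
A(t)=\int_0^t\ell(v)\dd v,\qquad \Gamma(t)=\exp\Big(\tfrac12A(t)+6\eta\big(t+A(t)\big)\Big).
\]
The symbol $c_\eta$ denotes constants that depend only on $\eta$.

\begin{theorem}\label{thm:main}
Let $\mudata$ have a finite second moment on $H$, and let Assumption \ref{ass} hold. Fix $T\ge1$ and $\epsilon\in(0,1)$, and put
\[
\Lambda=T+A(T)+\log(1/\epsilon).
\]
There are $t_0$ and $q$, depending only on $\ell,T,\epsilon,\eta$, for which Algorithm 1 uses at most $c_\eta\Lambda$ noise levels and $c_\eta\Lambda^7$ network evaluations, and
\begin{equation}\label{eq:main}
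\W(\mudata,\musample)\le\epsilon\,\mm+c_\eta\Big(\Gamma(T)\,\W(\PP_T,\gamma)+\sum_{k=0}^{M-1}h_k\Gamma(t_k)\,\varepsilon_k\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof (Sketch)]
We work in a Galerkin space and start one transition from the exact law $\PP_{t_{k+1}}\otimes\gamma$. Lemma \ref{lem:surrogate}, applied between $t_{k-1}$ and $t_k$, gives an analytic field close to the score at $t_k$. The solution of \eqref{eq:periodic} for this field is nearly an exact sample by Lemma \ref{lem:sample}. It is nearly a fixed point of Step 2 by Lemma \ref{lem:quad}. This bounds the local error.

For stability, we use that $V$ nearly changes sign at each transition. The combination $Y+\sigma_kV/(2-\eta)$ receives only about half of the drift, which gives the coefficient $1/2$ in $\Gamma$. Appendix \ref{app:main} contains the complete proof.
\end{proof}

In the setting of \eqref{eq:old}, we have $A(T)=(L+1)T$ and $\sum_kh_k\varepsilon_k\le\sqrt T\,a\,\varepsilon_{\rm Loss}^{1/2}$. The amplification is $\exp((L+1)T/2)$, up to an arbitrarily small relative loss in the exponent. The numerical error decays like $\exp(-cN^{1/7})$, and the second moment of the score may blow up as $t\to0$.

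When $\ell$ decays, the initialization error can be absorbed as well.

\begin{corollary}
Suppose that Assumption \ref{ass} holds with $\ell(t)=Le^{-t}$. With $O((1+L+\log(1/\epsilon))^7)$ evaluations, Algorithm 1 achieves
\[
\W(\mudata,\musample)\le2\epsilon\,\mm+c\,e^{3L/4}\sum_kh_ke^{t_k/4}\varepsilon_k ,
\]
where $c$ is an absolute constant.
\end{corollary}

\begin{proof}
Take $\eta=1/24$, so that $\Gamma(t)\le e^{3L/4+t/4}$. By \eqref{eq:basic}, $\W(\PP_T,\gamma)\le e^{-T/2}\mm$. Choose $T=3L+4\log(c/\epsilon)$ with $c$ large.
\end{proof}

This includes singular targets. For example, let the coordinates $x_i$ be independent with density proportional to $e^{-\phi(x)-x^2/2}$, where $\phi$ is nonconstant and $\phi',\phi''$ are bounded. Differentiating $f_t$ twice shows that $r(t,\cdot)$ is $Le^{-t}$-Lipschitz with $L=\sup|\phi'|^2+\sup|\phi''|$. By the law of large numbers, every $\PP_t$ is singular with respect to $\gamma$.

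The Hilbert structure of $H$ is needed in only one estimate, which leads to the following extension.

\begin{theorem}\label{thm:banach}
Let $H$ be a Banach space with a Schauder basis $(e_i)$ whose projections $P_n$ have norm one. Let $\gamma$ be the law of $Z=\sum_iz_ie_i$, with independent standard Gaussians $z_i$, and put $\tau=\|Z\|_2$. Suppose that $\|Z-P_nZ\|_2\le c_0\tau n^{-\alpha}$ for all $n\ge1$ and some $\alpha>0$. Then Theorem \ref{thm:main} holds in the norm of $H$, with constants that also depend on $c_0$ and $\alpha$.
\end{theorem}

The Brownian bridge, with the Faber--Schauder basis and the supremum norm, satisfies this for every $\alpha<1/2$. For the same noise, the Sobolev norms available in \eqref{eq:old} have order below $1/2$ and do not control point values.

\section{Optimality of the Amplification Factor}

\subsection{Training Error}

\begin{theorem}\label{thm:lower}
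Let $L\ge1$ be an integer, let $T_0>0$, and let $\delta\in(0,1)$. There are a finite-dimensional $H$ with $\operatorname{tr}C=1$, two distinct laws $\mu_0,\mu_1$, and one network with the following properties. The field $\tilde r(t,\cdot)$ is $(L+\delta)$-Lipschitz in both norms, and it vanishes for $t>T_0$. For either choice of data law and all $t>0$,
\begin{equation}\label{eq:lower}
\varepsilon(t)\le\big(\delta e^{-t/2}+2Le^{-Lt/2}\mathbf 1_{\{t>T_0\}}\big)\,\W(\mu_0,\mu_1).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:lower}. A sampler that sees the data only through the network has the same output law in both cases. Its error is therefore at least $\W(\mu_0,\mu_1)/2$ in one of them. For $\delta\le e^{-LT_0/2}$, integrating \eqref{eq:lower} shows that in this case
\[
\W(\mudata,\musample)\ge\frac1{12}\,e^{LT_0/2}\int_0^\infty\varepsilon(t)\dd t,
\]
however many evaluations are used.

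The example satisfies Assumption \ref{ass} with $\ell(t)=(L+\delta)\min\{1,e^{T_0-t}\}$, so $A(\infty)=(L+\delta)(T_0+1)$. Suppose that \eqref{eq:main} held with a coefficient below $1/2$ in $\Gamma$, for all small $\eta$. Let $\epsilon\to0$ and $T\to\infty$. For large $T_0$, \eqref{eq:lower} would make both errors smaller than $\W(\mu_0,\mu_1)/2$. Thus \emph{no sampler can lower the coefficient $1/2$}.

\begin{remark}[Initialization]\label{rem:init}
Take $H=\R$, $C=\lambda$ and $\mu_i=\mathcal N(i,\lambda)$ for $i=0,1$, so that $r(t,x)=ie^{-t/2}$. Let $\tilde r(t,x)$ be the projection of $x$ onto $[0,e^{-t/2}]$. Then $\ell\equiv1$, and $\varepsilon(t)\le\sqrt\lambda$ for both laws. Also $\W(\PP_T,\gamma)=ie^{-T/2}$ and $\W(\mu_0,\mu_1)=1$. Letting $\lambda\to0$ shows that the initialization error must be multiplied by at least $e^{T/2}=e^{A(T)/2}$.

In this example $s$ and $\tilde s$ are both $1$-Lipschitz. The printed factor in \eqref{eq:old}, which equals $e^{T/4}$ here, is therefore too small.
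\end{remark}

\subsection{Limitations}

Theorem \ref{thm:main} concerns a new integrator. A change is necessary, because the exponential integrator has a variance bias of order $\Delta t$ even for $\mudata=\gamma$ and the exact score. We do not claim that the power $7$ is optimal, and the constants in \eqref{eq:weights} are too large for direct practical use. We also do not know whether conditions (a) and (b) can both be dropped.

\section{Summary}

Under Lipschitz hypotheses alone, an infinite-dimensional diffusion model can be simulated at a cost polynomial in the integrated Lipschitz constant and the horizon, and polylogarithmic in the accuracy. The hypotheses can be placed entirely on the network. The exponential factor remains only on the initialization and training errors, where it is unavoidable, and the sampler comes arbitrarily close to its optimal exponent.

\appendix

\section{Proofs for Sections \ref{sec:setting} and \ref{sec:periodic}}\label{app:lemmas}

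\subsection{Proof of Lemma \ref{lem:sym}}

Condition on $(I-P_D)X_t=z$. The conditional law of $P_DX_t$ is a Gaussian convolution, so it has a smooth positive density. By Tweedie's formula, its logarithmic gradient is $x\mapsto P_Ds(t,x+z)$ almost everywhere. By continuity, for almost every $z$ the map $x\mapsto P_Dr(t,x+z)$ is a smooth gradient on all of $P_DH$.

Its Jacobian is symmetric for $\langle\cdot,\cdot\rangle$. The spectral radius is at most the operator norm for $\|\cdot\|$, which is at most $\ell(t)$. The map is therefore $\ell(t)$-Lipschitz in $|\cdot|$. The law of $z$ has full support in $(I-P_D)H$, so this holds for every $z$ by continuity. For $n\le D$ we obtain
\[
|P_nr(t,x+P_Du)-P_nr(t,x)|\le\ell(t)|u|,\qquad x\in H,\ u\in U .
\]
Let $D\to\infty$ and then $n\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:sample}}

By stationarity it suffices to prove the claim with $\X(\pi)$ in place of $\X(0)$. We abbreviate $r=r(t,\cdot)$.

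\paragraph{Step 1: An exact flow.}
Write \eqref{eq:G} as $G(u)=g(u)^\top\mathbf Z$. Here $\mathbf Z$ is the $(2m+1)\times D$ matrix with rows $Z_j$, and $g(u)$ is a unit vector. We have $g(u)=e^{uJ}g(0)$, where the skew-symmetric matrix $J$ generates rotations with frequencies $1,\dots,m$. Put $g=g(0)$, so that $R(u)=g^\top e^{-uJ}g$.

For fixed $y$, define
\[
\mathcal H(z)=\tfrac12|z|^2-f_t(\rho y+\sigma g^\top z).
\]
Let $x=\rho y+\sigma g^\top z$, let $z^\perp=(I-gg^\top)z$, and let $\mathsf p_t$ be the Lebesgue density of $\PP_t$. Up to an additive constant,
\[
\mathcal H(z)=\tfrac12|z^\perp|^2+\frac{|y-\rho x|^2}{2\sigma^2}-\log\mathsf p_t(x).
\]
Since $\mathsf p_t$ is smooth, positive and bounded, $\mathcal H$ is smooth and has compact sublevel sets. The flow $\dot z=-J\nabla\mathcal H(z)$ conserves $\mathcal H$ and Lebesgue measure. Hence it exists for all times and preserves the probability measure proportional to $e^{-\mathcal H}$. Under this measure, $x$ has the law \eqref{eq:transition} and $z^\perp$ is an independent standard Gaussian.

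Draw $X(0)$ so that $(X(0),Y)$ has the law of $(X_t,X_{t+h})$ and is independent of $\mathbf Z$. Start the flow with $y=Y$, $x=X(0)$ and $z^\perp=\mathbf Z^\perp$, and let $X(u)$ be the value of $x$ at time $u$. Every pair $(X(u),Y)$ has the law of $(X_t,X_{t+h})$. Variation of constants gives, for $0\le u\le\pi$,
\begin{equation}\label{eq:exact}
X(u)=\rho Y+\sigma G(u)+R(u)\big(X(0)-\rho Y-\sigma G(0)\big)+\sigma^2\int_0^uK(v)r(X(u-v))\dd v .
\end{equation}

\paragraph{Step 2: The boundary term.}
Write $Y=\rho X(0)+\sigma Z'$ with $Z'\sim\gamma$. Then
\[
\rho Y+\sigma^2r(X(0))-X(0)=\rho\sigma Z'+\sigma^2s(t,X(0)).
\]
By \eqref{eq:basic} and $h\le t$, this vector has $\|\cdot\|_2$-norm at most $2\sigma\tau$. Define
\[
E(u,u')=\rho Y+\sigma G(u)+\sigma^2b(\X(u'))-X(0),\qquad E_*=\sup_{u,u'}\|E(u,u')\|_2<\infty .
\]
By \eqref{eq:periodic}, $\X(u)-X(0)=\int_0^\pi K(v)E(u,u-v)\dd v$, which has norm at most $E_*$. Hence $E_*\le3\sigma\tau+\sigma^2\varepsilon+E_*/4$, and so $E_*\le4\sigma\tau+\frac43\sigma^2\varepsilon$.

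\paragraph{Step 3: Loss of memory.}
Subtract \eqref{eq:exact} from \eqref{eq:periodic} and use $R(u)=\int_u^\pi K$. This gives
\[
\X(u)-X(u)=\int_u^\pi K(v)E(0,u-v)\dd v+\sigma^2\int_0^uK(v)\big(b(\X(u-v))-r(X(u-v))\big)\dd v .
\]
The bounded function $\Delta(u)=\|\X(u)-X(u)\|_2$ therefore satisfies
\[
\Delta(u)\le E_*R(u)+\sigma^2\varepsilon+\frac14\int_0^uK(v)\Delta(u-v)\dd v .
\]
On $[0,\pi]$ we have $R(u)\le e^{-q^2u^2/4}$. Thus $e^{qu/3}R(u)\le2$. Integration by parts gives
\[
\int_0^\pi K(v)e^{qv/3}\dd v\le1+\frac13\int_0^\infty e^{x/3-x^2/4}\dd x\le1+\frac{e^{1/9}}3\Big(\sqrt\pi+\frac23\Big)\le2 .
\]
It follows that $\Delta_*=\sup_{u\in[0,\pi]}e^{qu/3}(\Delta(u)-\frac43\sigma^2\varepsilon)_+$ obeys $\Delta_*\le2E_*+\Delta_*/2$. Since $q\ge3$,
\[
\Delta(\pi)\le\tfrac43\sigma^2\varepsilon+4E_*e^{-q}\le2\sigma^2\varepsilon+16\sigma\tau e^{-q}.
\]
Take $X=X(\pi)$. \qed

\subsection{Proof of Lemma \ref{lem:surrogate}}

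Let $\X_y$ solve \eqref{eq:periodic} with $Y=y$, and put $\bar r(y)=\rho\,\E b(\X_y(0))$. By \eqref{eq:mart}, Jensen's inequality and Lemma \ref{lem:sample},
\[
\|\bar r(Y)-r(t+h,Y)\|_2\le\|b(\X_Y(0))-r(t,X)\|_2\le\varepsilon+\ell\big(2\sigma^2\varepsilon+16\sigma\tau e^{-q}\big).
\]
Since $\sigma^2\ell\le1/4$, this is the claimed error bound.

For fixed $G$, the map $y\mapsto\X_y(0)$ is $\frac43$-Lipschitz in both norms. It depends on $(y,Z_0)$ only through $y+\alpha Z_0$, where $\alpha=\sigma\sqrt{p_0}/\rho\ge\sigma/\sqrt{2q}$. Averaging first over $Z_1,\dots,Z_{2m}$ gives
\[
\bar r(y)=\E\Psi(y+\alpha Z_0),
\]
where $\Psi$ is $2\ell$-Lipschitz in both norms. For $|e|=1$, apply \eqref{eq:bessel}, with $j-1$ in place of $j$, to each partial derivative of $\langle\Psi,e\rangle$. Summing over these derivatives gives $[\bar r]_j^2\le4\ell^2(j-1)!\,\alpha^{-2(j-1)}$. \qed

\subsection{Proof of Lemma \ref{lem:quad}}

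\paragraph{Step 1: The weights.}
Let $P$ be a trigonometric polynomial of degree at most $\nu$. Then $P\cdot V_\nu K$ has degree less than $Q$, so
\begin{equation}\label{eq:exactquad}
\sum_i\omega_iP(u_i)=\int_0^{2\pi}P\cdot V_\nu K=\int_0^{2\pi}PK .
\end{equation}
In particular $\sum_i\omega_i=1$.

The periodic function $K$ is Lipschitz with constant at most $2\sum_{j\ge1}j^2p_j=m/2$. We use two classical facts \cite{devore}. The operator $V_\nu$ has norm at most $3$ in the supremum norm. A $1$-Lipschitz periodic function is within $\pi/(2\nu)$ of a trigonometric polynomial of degree at most $\nu$. Together they give $\sup|V_\nu K-K|\le\pi m/\nu$. As $K\ge0$, the negative parts of the $\omega_i$ sum to at most $2\pi^2m/\nu$. Hence $\sum_i|\omega_i|\le1+4\pi^2m/\nu\le1+q^{-3}$.

\paragraph{Step 2: Derivatives with respect to the noise.}
For a smooth map $F$, put $\Phi_F(x)=\sum_{j\ge1}[F]_jx^j/j!$. At each point, the linear map $e\mapsto\nabla^j\langle F,e\rangle$ into the Hilbert--Schmidt tensors has norm at most $[F]_j$.

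In Fa\`a di Bruno's formula for $\langle\beta\circ F,e\rangle$, consider a partition with block sizes $j_1,\dots,j_p$. Its term is obtained by applying a tensor product of such linear maps to $\nabla^p\langle\beta,e\rangle$. For $|e|=1$, the term has Hilbert--Schmidt norm at most $[\beta]_p\prod_i[F]_{j_i}$. Summing over partitions gives
\begin{equation}\label{eq:compose}
\Phi_{\beta\circ F}(x)\le\Phi_\beta(\Phi_F(x)),\qquad x\ge0 .
\end{equation}

Put $B=2\sqrt q$ and $x_*=1/(4B)$. By hypothesis,
\[
\Phi_\beta(2x_*)\le x_*\sum_{j\ge1}2^{-j}/j\le x_* .
\]
Regard the Picard iterates $\xi^0=G$ and $\xi^{i+1}=G+K*\beta(\xi^i)$ as smooth functions of $\mathbf Z$. Since $|g(u)|=1$, we have $\Phi_{G(u)}(x)=x$. Since $K$ is a probability density, \eqref{eq:compose} and induction give
\[
\Phi_{\xi^i(u)}(x_*)\le2x_*,\qquad \Phi_{\beta(\xi^i(u))}(x_*)\le x_*\le1
\]
for all $i$ and $u$. In particular, $[\beta(\xi^i(0))]_q\le q!\,(8\sqrt q)^q$.

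Let $n=500q^3$ and $|e|=1$. By \eqref{eq:hermite}, the part of $\langle\beta(\xi^i(0)),e\rangle$ with Hermite degree above $n$ has $L^2$ norm at most
\[
\frac{q!\,(8\sqrt q)^q}{(n-q)^{q/2}}\le\Big(\frac8{\sqrt{499}}\Big)^q\le e^{-q}.
\]
The iterates converge in $L^2$. The same bound therefore holds for $\psi(\mathbf Z)=\langle\beta(\xi(0)),e\rangle$.

\paragraph{Step 3: From Hermite degree to frequency.}
Replacing $\mathbf Z$ by $e^{-uJ}\mathbf Z$ shifts $G$ by $u$. By uniqueness of the solution,
\[
\langle\beta(\xi(u)),e\rangle=\psi(e^{-uJ}\mathbf Z)=\psi_{\le n}(e^{-uJ}\mathbf Z)+\psi_{>n}(e^{-uJ}\mathbf Z).
\]
The first term on the right is a trigonometric polynomial in $u$ of degree at most $nm=\nu$. By \eqref{eq:exactquad}, it contributes nothing to $\langle\zeta(u),e\rangle$. The second term has $L^2$ norm at most $e^{-q}$ for every $u$, because $e^{-uJ}$ is orthogonal. Thus
\[
\big(\E\langle\zeta(u),e\rangle^2\big)^{1/2}\le\Big(1+\sum_i|\omega_i|\Big)e^{-q}\le3e^{-q}.
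\]
Finally, $\|\zeta(u)\|_2^2=\sum_i\lambda_i\E\langle\zeta(u),e_i\rangle^2\le9\tau^2e^{-2q}$. \qed

\section{Wasserstein-Bound Proofs}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

In Steps 1--3, $H$ is finite-dimensional. We assume there that fields $r_k^\circ$ are given which are $\ell_k$-Lipschitz in both norms, and that $\varepsilon_k$ bounds the errors of both $r_k^\circ$ and $\tilde r(t_k,\cdot)$. We take $q^{-3}\le\theta$. The symbol $\lesssim$ hides absolute constants.

\paragraph{Step 0: The grid.}
The function $h(t)=\theta\min\{t,1/(1+\ell(t))\}$ is continuous and nondecreasing. We have $t_{k+1}\le(1+\theta)t_k$. Since $\ell_{k+1}\ge e^{-h_k}\ell_k$, we also have $1+\ell_{k+1}\ge(1-\theta/4)(1+\ell_k)$. Consequently,
\begin{equation}\label{eq:gridprop}
h_k\le t_k,\qquad h_k(1+\ell_k)\le\theta,\qquad
1\le\frac{\sigma_k^2}{\sigma_{k-1}^2}\le\frac{h_k}{h_{k-1}}\le1+\theta .
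\end{equation}
Start from $t_0=\epsilon^2/8$, and let $M$ be the first index with $t_M\ge T$. Each step contributes at least $1/2$ to $\int\mathrm dt/h(t)$. Hence
\[
M\le1+2\theta^{-1}\big(\log(8T/\epsilon^2)+T+A(T)\big)\le c_\eta\Lambda .
\]
For fixed $M$, the point $t_M$ is a continuous function of $t_0$ and tends to zero with $t_0$. Decrease $t_0$ until $t_M=T$. Then $t_1\le\epsilon^2/4$.

\paragraph{Step 1: Local error.}
Fix $k\ge1$. Drop the index from $\rho_k$ and $\sigma_k$, and the time $t_k$ from $r$ and $\tilde r$. Put
\[
\delta_k=\sigma^2(\varepsilon_{k-1}+\varepsilon_k)+\sigma\mm e^{-q}.
\]
Run transition $k$ from $(Y,V)\sim\PP_{t_{k+1}}\otimes\gamma$. The process $G'-R\,G'(0)$ is independent of $G'(0)$. Therefore $G=G'+R\,(V-G'(0))$ has the law \eqref{eq:G} and is independent of $Y$.

Apply Lemma \ref{lem:surrogate} to $r_{k-1}^\circ$ and the step from $t_{k-1}$ to $t_k$. By \eqref{eq:gridprop}, the resulting field satisfies
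\[
\sigma^2\operatorname{Lip}(\bar r)\le\tfrac14,\qquad \sigma^2\|\bar r(X_{t_k})-r(X_{t_k})\|_2\lesssim\delta_k .
\]
Let $\X$ solve \eqref{eq:periodic} with $b=\bar r$. Lemma \ref{lem:sample} provides $X$ such that $(X,Y)$ has the law of $(X_{t_k},X_{t_{k+1}})$ and $\|\X(0)-X\|_2\lesssim\delta_k$. Comparing the fields at $\X(0)$ with their values at $X$, and using stationarity, we get for every $u$
\begin{equation}\label{eq:fields}
\sigma^2\|(\tilde r-\bar r)(\X(u))\|_2\lesssim\delta_k,\qquad
\sigma^2\|\bar r(\X(u))\|_2\lesssim\sigma\mm+\delta_k .
\end{equation}
The second bound uses $\sigma^2\|r(X)\|_2\le2\sigma\mm$, which follows from \eqref{eq:basic}.

Given $Y=y$, the process $\xi=(\X-\rho y)/\sigma$ solves $\xi=G+K*\beta(\xi)$ with $\beta(x)=\sigma\bar r(\rho y+\sigma x)$. Moreover,
\[
[\beta]_j=\sigma^{j+1}[\bar r]_j
\le2\sigma^2\ell_{k-1}\sqrt{(j-1)!}\,\Big(\frac{\sigma\sqrt{2q}}{\sigma_{k-1}}\Big)^{j-1}
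\le\tfrac14(j-1)!\,(2\sqrt q)^{j-1}.
\]
Lemma \ref{lem:quad} thus gives $\sigma\|\zeta(u)\|_2\lesssim\delta_k$. The iterates of Algorithm 1 satisfy
\begin{align*}
x_i^{j+1}-\X(u_i)={}&\sigma^2\sum_{i'}\omega_{i'}\big(\tilde r(x^j_{i-i'})-\tilde r(\X(u_{i-i'}))\big)\\
&+\sigma^2\sum_{i'}\omega_{i'}(\tilde r-\bar r)(\X(u_{i-i'}))-\sigma\zeta(u_i).
\end{align*}
Let $d_j=\max_i\|x_i^j-\X(u_i)\|_2$. By \eqref{eq:fields}, we have $d_0\lesssim\sigma\mm+\delta_k$ and $d_{j+1}\le2\theta d_j+O(\delta_k)$. Since $2\theta\le1/e$, it follows that $d_q\lesssim\delta_k$. Therefore
\begin{equation}\label{eq:local}
\|x_0^q-X\|_2\lesssim\delta_k .
\end{equation}

\paragraph{Step 2: Stability.}
Put $\chi=1-\eta$ and $\kappa=1/(1+\chi)$. Define norms on $H\times H$ by
\[
N_k(Y,V)=\|Y+\kappa\sigma_kV\|+\eta\sigma_k\|V\| .
\]
We show that transition $k$, with its fresh noise fixed, is Lipschitz from $N_k$ to $N_{k-1}$ with constant at most
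\begin{equation}\label{eq:stab}
1+\tfrac12h_k\ell_k+5\eta h_k(1+\ell_k).
\end{equation}

Drop the index $k$, and consider two runs with the same fresh noise. Let $(y,v)$ be the difference of their values of $(Y,\sigma V)$ before the transition, and $(y',v')$ the difference after it. Put $S=y+\kappa v$, so that $\|y\|\le\|S\|+\|v\|$.

The points $x_i^0$ differ by at most $\|y\|+\|v\|$. By induction, all iterates differ by at most $(\|y\|+\|v\|)/(1-\theta-\theta^2)$. Hence the difference $d$ of the sums $\sum_i\omega_i\tilde r(x_{-i}^{q-1})$ satisfies
\[
\|d\|\le(1+3\theta)\,\ell\,(\|S\|+2\|v\|).
\]
The update reads
\[
y'=\rho y+v+\sigma^2d,\qquad v'=\chi(\sigma^2y-\rho v-\rho\sigma^2d).
\]
Using $1-\kappa\chi=\kappa$, we obtain
\[
y'+\kappa v'=S-\kappa(1-\rho)(1-\chi\rho)\,y+\kappa\chi(1-\rho)\,v+(1-\kappa\chi\rho)\sigma^2d .
\]
The coefficients of $y$, $v$ and $d$ on the right are at most $\eta h$, $h/2$ and $(\frac12+\eta)h$ in absolute value. With $h(1+\ell)\le\theta$, these formulas give
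\begin{align*}
\|y'+\kappa v'\|&\le\big(1+\tfrac12h\ell+2\eta h(1+\ell)\big)\|S\|+2\theta\|v\|,\\
\|v'\|&\le2h(1+\ell)\|S\|+(1-\eta+3\theta)\|v\| .
\end{align*}
Since $1-\theta\le\sigma_{k-1}/\sigma_k\le1$, the $N_{k-1}$-distance of the outputs is at most
\[
\|y'+\kappa v'\|+(\eta+\theta)\|v'\| .
\]
In this sum the coefficient of $\|S\|$ is at most \eqref{eq:stab}. The coefficient of $\|v\|$ is at most $\eta-\eta^2+4\theta\le\eta$. This proves the claim.

\paragraph{Step 3: Summing the errors.}
Replace $x_0^q$ in the update by the vector $X$ of Step 1, with the fresh $Z$ independent of everything else. The output then has law $\PP_{t_k}\otimes\gamma$ exactly, because $(Y-\rho X)/\sigma$ has law $\gamma$ and is independent of $X$. By \eqref{eq:local}, the replacement moves the output by $O(\delta_k)$ in the $L^2$ norm associated with $N_{k-1}$.

Let $\mathcal D_k$ be the Wasserstein-2 distance, for the norm $N_{k-1}$, between the law of the state at time $t_k$ and $\PP_{t_k}\otimes\gamma$. Then $\mathcal D_M\le\W(\PP_T,\gamma)$, and
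\[
\mathcal D_k\le\exp\big(\tfrac12h_k\ell_k+5\eta h_k(1+\ell_k)\big)\mathcal D_{k+1}+O(\delta_k).
\]
We have $h_j\ell_j\le e^\theta\int_{t_j}^{t_{j+1}}\ell$. The product of the factors with indices below $k$ is therefore at most $\Gamma(t_k)$. Also $\|Y\|\le N_0(Y,V)/\eta$. With \eqref{eq:basic} and \eqref{eq:gridprop}, we conclude that
\[
\W(\mudata,\musample)\le\sqrt{t_1}\,\mm+\frac c\eta\Big(\Gamma(T)\W(\PP_T,\gamma)+\sum_{k=0}^{M-1}h_k\Gamma(t_k)\varepsilon_k+M\Gamma(T)\mm e^{-q}\Big)
\]
for an absolute constant $c$. Since $\log\Gamma(T)\le2\Lambda$, there is an integer $q\le c_\eta\Lambda$ with $q^{-3}\le\theta$ and $c\eta^{-1}M\Gamma(T)e^{-q}\le\epsilon/2$. This proves \eqref{eq:main} with at most $1500Mq^6\le c_\eta\Lambda^7$ evaluations.

\paragraph{Step 4: Infinite dimensions.}
Take $r_k^\circ=r(t_k,\cdot)$ in case (a) and $r_k^\circ=\tilde r(t_k,\cdot)$ in case (b). By Lemma \ref{lem:sym}, this field is $\ell_k$-Lipschitz in both norms.

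Apply Steps 1--3 to the data $P_DX_0$, with the restrictions of $P_D\tilde r$ and $P_Dr_k^\circ$ to $P_DH$. The Lipschitz constants do not increase, and $t_0$ and $q$ do not depend on $D$. The relative score of the projected data satisfies
\[
r^D(t,P_DX_t)=P_D\E[r(t,X_t)\mid P_DX_t].
\]
It converges to $r(t,X_t)$ in $\|\cdot\|_2$, by martingale convergence and the strong convergence of $P_D$.

If $b$ is Lipschitz and $V_D\to V$ in $\|\cdot\|_2$, then $P_Db(V_D)\to b(V)$ in $\|\cdot\|_2$. Hence the errors of the projected fields converge to those of the original fields. Algorithm 1 has finitely many operations, so the same observation shows that its projected version, driven by the projected noise, converges to it in $\|\cdot\|_2$. Letting $D\to\infty$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:banach}}

The preceding arguments use the inner product of $H$ only in the last line of the proof of Lemma \ref{lem:quad}. In particular, the martingale in Step 4 is closed by an element of $L^2$, so it converges in any Banach space. It remains to bound $\|\zeta(u)\|_2$ on $P_DH$.

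The vector $\zeta=\zeta(u)$ is centered, by stationarity and $\sum_i\omega_i=1$. As a function of $\mathbf Z$, it is Lipschitz in $|\cdot|$ with constant at most $3\cdot\frac14\cdot\frac43=1$. Gaussian concentration gives $\E\exp\langle\zeta,x\rangle\le\exp(|x|^2/2)$ for all $x$. Talagrand's comparison theorem \cite[Section 8.6]{vershynin} states that such a vector satisfies $\E p(\zeta)\le c\,\E p(P_DZ)$ for every seminorm $p$, with an absolute constant $c$.

Take $p(x)=\|x-P_nx\|$. By Jensen's inequality, $p(x)\le\|Z-P_nZ\|_2\,|x|$, and similarly $\|x\|\le\tau|x|$. The Gaussian Poincar\'e inequality therefore bounds the variance of $p(\zeta)$ by $\|Z-P_nZ\|_2^2$. The first $n$ coordinates are controlled by the scalar estimate of Lemma \ref{lem:quad}. Altogether,
\[
\|\zeta\|_2\le3\tau\sqrt n\,e^{-q}+(c+1)\|Z-P_nZ\|_2 .
\]
For $n=\lceil e^q\rceil$, this is at most a constant times $\tau e^{-q\min\{\alpha,1/2\}}$. Multiplying $q$ by a constant in Step 3 completes the proof. \qed

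\section{Lower-Bound Proof}\label{app:lower}

We prove Theorem \ref{thm:lower}. Take $H=\R^D$ with $\|x\|^2=|x|^2/D$, so that $\operatorname{tr}C=1$ and the two norms give the same Lipschitz constants.

\paragraph{Step 1: The two laws.}
Let $\gamma_1$ be the standard Gaussian law on $\R$, and let $\mathsf h$ be the normalized Hermite polynomial of degree $L$. Then $\int\mathsf h^2\dd\gamma_1=1$ and $\int(\mathsf h')^2\dd\gamma_1=L$. Choose a smooth $\psi$, bounded together with its first two derivatives, such that $\int\psi\dd\gamma_1=0$ and $\int(\psi')^2\dd\gamma_1=L$. It can be chosen arbitrarily close to $\mathsf h$ in the Gaussian Sobolev space $W^{1,2}(\gamma_1)$.

Let $\psi_t$ be the image of $\psi$ under the Ornstein--Uhlenbeck semigroup. For small $\alpha>0$, put $\nu_t=(1+\alpha\psi_t)\gamma_1$. The data laws are $\mu_0=\gamma_1^{\otimes D}$ and $\mu_1=\nu_0^{\otimes D}$. The relative score of $\mu_0$ is zero. That of $\mu_1$ has coordinates $\alpha\psi_t'(x_i)/(1+\alpha\psi_t(x_i))$.

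The semigroup multiplies $\mathsf h$ by $e^{-Lt/2}$, and it contracts centered functions in $W^{1,2}(\gamma_1)$ by $e^{-t/2}$. Hence
\begin{equation}\label{eq:psi}
\|\psi_t-e^{-Lt/2}\psi\|_{W^{1,2}}\le2e^{-t/2}\|\psi-\mathsf h\|_{W^{1,2}} .
\end{equation}
Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly over the times considered, by choosing first $\psi$ close to $\mathsf h$, then $\alpha$ small, and then $D$ large.

Let $w_t$ be the one-dimensional Wasserstein-2 distance between $\nu_t$ and $\gamma_1$. By tensorization, $\W(\mu_0,\mu_1)=w_0$. Taylor's formula along an optimal coupling gives
\[
\alpha\int\psi\psi_t\dd\gamma_1\le\sqrt L\,w_t+\tfrac12\sup|\psi''|\,w_t^2 .
\]
With \eqref{eq:psi}, this yields
\begin{equation}\label{eq:wt}
w_t\ge(1-o(1))\,\alpha e^{-Lt/2}/\sqrt L,\qquad 0\le t\le T_0 .
\end{equation}

\paragraph{Step 2: The network.}
Let $F(x)$ be the one-dimensional Wasserstein-2 distance between $D^{-1}\sum_i\delta_{x_i}$ and $\gamma_1$. It is $1$-Lipschitz for $\|\cdot\|$. Let $\Pi$ be the projection onto the ball of radius $\sqrt L$ in $H$. Set
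\[
\tilde r(t,x)=\mathbf 1_{\{t\le T_0\}}\;\alpha e^{-Lt/2}\min\{F(x)/w_t,1\}\;\Pi\big((\psi'(x_i))_{i\le D}\big).
\]
By \eqref{eq:wt}, its Lipschitz constant for $t\le T_0$ is at most
\[
\alpha e^{-Lt/2}\sqrt L/w_t+\alpha\sup|\psi''|\le L+o(1).
\]

\paragraph{Step 3: Its error.}
Empirical measures on $\R$ converge in mean squared Wasserstein-2 distance, uniformly over laws with bounded sixth moment \cite{fg}. Thus, as $D\to\infty$, $F$ tends in $L^2$ to zero under $\mu_0$ and to $w_t$ under $\nu_t^{\otimes D}$, uniformly in $t$. Under $\nu_t^{\otimes D}$, the average $D^{-1}\sum_i\psi'(x_i)^2$ tends in $L^2$ to $L+o(1)$. So $\Pi$ changes its argument by $o(1)$ in $\|\cdot\|_2$.

Together with \eqref{eq:psi}, this shows that $\varepsilon(t)\le\alpha\cdot o(1)$ for $t\le T_0$, under both data laws. For $t>T_0$, the error is zero under $\mu_0$. Under $\mu_1$ it is the norm of the relative score, which by \eqref{eq:psi} is at most
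\[
(1+o(1))\,\alpha\sqrt L\,e^{-Lt/2}+o(1)\,\alpha e^{-t/2}.
\]
Finally, \eqref{eq:wt} gives $\alpha\le(1+o(1))\sqrt L\,w_0$, and \eqref{eq:lower} follows. \qed

\end{document}
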